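# Subgradient Projections Without the Demi-closedness Principle in the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Cegielski's general method converges weakly to a solution of a consistent split common fixed point problem if all its operators satisfy the demi-closedness principle. For the subgradient projection of a continuous convex function $q$, this is ensured by the customary assumption that $q$ is bounded on bounded subsets. We show that there is no function for which this assumption can be dropped. For every $q$ which violates it and has a nonempty zero sublevel set, we construct, in a larger Hilbert space, a consistent problem on which the relaxed $CQ$-method converges weakly to a point that is not a solution. The same failure occurs when $q$ is accompanied by two suitable metric projections in the domain space. With only one such projection, the method converges weakly to a solution of every consistent problem, for every continuous convex $q$. We also prove that on consistent problems the relaxed $CQ$-method converges weakly for arbitrary continuous convex functions, and that its limit satisfies at least one of the two constraints.

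## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets and $A$ is linear. Byrne's $CQ$-method [2] solves it by means of metric projections. For $C=\{c\le0\}$ and $Q=\{q\le 0\}$, Yang [3] used subgradient projections instead, and Xu [4] proved the weak convergence of this *relaxed $CQ$-method* in Hilbert spaces. Cegielski [5] derived these and many other results from one theorem on operators satisfying the demi-closedness (DC) principle.

In infinite dimensions, subgradient projections enter this theory under the assumption that the functions, or equivalently their subgradients, are bounded on bounded subsets. The assumption goes back to Polyak [6] and has remained standard [4,5,7,8]. The later framework of weakly regular operators [9,10] also rests on demi-closedness. Without the assumption, an argument of Shor [11] (see also Grimmer [12]) still controls the best function value found by a subgradient method, but it does not identify the weak cluster points of the iterates. We know of no earlier result deciding whether the assumption is needed for their convergence to a solution.

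We obtain the following results for consistent problems.

* The assumption is necessary *for each individual function*. If a continuous convex $q$ with $\{q\le0\}\ne\emptyset$ is unbounded on a bounded subset, then there are $A$ and a Lipschitz convex $c$ for which a relaxed $CQ$-sequence converges weakly to a nonsolution. The image of the limit can be any prescribed point outside $Q$. Two metric projections can be used in place of $c$ (Theorem 6.1). Thus, for a subgradient projection in the image space, the DC principle is equivalent to the conclusion of Cegielski's theorem holding for all choices of the remaining data (Corollary 6.1).
* With a single metric projection in the domain space, the assumption is superfluous. This covers Polyak's projected subgradient method (Corollary 5.1).
* Even if both $c$ and $q$ violate the assumption, the relaxed $CQ$-method converges weakly, and at most one constraint fails at the limit (Theorem 5.1).

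Our examples use Hundal's idea of a curve that slowly approaches a hyperplane [13], simplified by Matoušková and Reich [14]. For recent related constructions see [15,16]; Gaussian kernels appear in [15]. These works concern the failure of norm convergence. Here the weak limit itself is wrong, and the iterates have to follow a nonsmooth curve dictated by $q$. We find that curve by a Ramsey argument in the manner of Brunel and Sucheston [17]. The convergence proof combines Shor's inequality with an argument of the kind used by Dye and Reich [18] for unrestricted products.

Section 2 fixes the terminology, and Sect. 3 describes the methods. In Sect. 4 we study subgradient projections of general continuous convex functions. Section 5 contains the convergence results, and Sect. 6 the examples and the characterization.

## 2 Preliminaries

All Hilbert spaces are real, and $B(z,r)$ denotes a closed ball. An operator $S:\mathcal H\to\mathcal H$ with $\operatorname{Fix}S\neq\emptyset$ is a *cutter* iff
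$$\langle x-Sx,x-z\rangle\ge\|x-Sx\|^2\quad\text{for all }x\in\mathcal H,\ z\in\operatorname{Fix}S. \tag{1}$$
It satisfies the *DC principle* iff $x^k\rightharpoonup x$ and $\|Sx^k-x^k\|\to0$ imply $x\in\operatorname{Fix}S$. The metric projection $P_C$ onto a nonempty closed convex set is a cutter with this property.

Let $q:\mathcal H\to\mathbb R$ be continuous and convex with $\{q\le0\}\ne\emptyset$, and select $g(x)\in\partial q(x)$ for each $x$. The *subgradient projection* is given by
$$P_qx:=x-\frac{q(x)}{\|g(x)\|^2}\,g(x)\quad\text{if }q(x)>0,$$
and by $P_qx:=x$ otherwise. It is a cutter with $\operatorname{Fix}P_q=\{q\le0\}$. If $q$ is bounded on bounded subsets, then it is Lipschitz on them [7, Sect. 7], and $P_q$ satisfies the DC principle [19, Theorem 4.2.7]. In general, $\partial q$ is only locally bounded.

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator, and let $T$ be a cutter on $\mathcal H_2$ with $A^{-1}(\operatorname{Fix}T)\ne\emptyset$. The *Landweber transform*
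$$\mathrm{Id}+\|A\|^{-2}A^*(T-\mathrm{Id})A$$
is a cutter with fixed point set $A^{-1}(\operatorname{Fix}T)$, and it satisfies the DC principle if $T$ does [5, Lemma 4.1]. We call an operator *of subgradient type* iff it is the Landweber transform of some $P_q$. The choice $A=\mathrm{Id}$ is allowed.

We also need standard facts on quasi-Fejér sequences [20, Sect. 3].

**Lemma 2.1** *Let $E$ be nonempty, closed and convex, and let $\sigma_k\ge0$ be summable. Suppose that $\|x^{k+1}-w\|\le\|x^k-w\|+\sigma_k$ for all $w\in E$ and $k\ge k_0$.*

(i) *If all weak cluster points of $x^k$ lie in $E$, then $x^k$ converges weakly.*

(ii) *If $\operatorname{int}E\ne\emptyset$ or $\liminf_k d(x^k,E)=0$, then $x^k$ converges in norm.*

## 3 The Split Problem and Subgradient Projection Methods

The split common fixed point problem for cutters $U_i$ on $\mathcal H_1$ and $T_j$ on $\mathcal H_2$ asks for $x\in\bigcap_i\operatorname{Fix}U_i$ with $Ax\in\bigcap_j\operatorname{Fix}T_j$. We always suppose that it is *consistent*, i.e., that it has a solution. List the $U_i$ and the Landweber transforms of the $T_j$, in any order, as $S_1,\dots,S_m$. The solution set is then $F:=\bigcap_i\operatorname{Fix}S_i$, and the general method of [5] reads
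$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^m\omega_i^k(S_ix^k-x^k). \tag{2}$$
Its parameters are subject to the following conditions, for some $\varepsilon>0$ and some integer $s\ge1$:

* $\lambda_k\in[\varepsilon,2-\varepsilon]$;
* $\omega_i^k\in\{0\}\cup[\varepsilon,1]$ and $\sum_i\omega_i^k=1$;
* each $i$ has a positive weight at least once in any $s$ consecutive steps.

Written for cutters, the main result of [5] is the following.

**Theorem 3.1** [5, Theorem 5.1 and Corollary 5.1] *If all $S_i$ satisfy the DC principle, then every sequence generated by (2) converges weakly to a point of $F$.*

Two special cases are of particular interest. The relaxed $CQ$-method [3,4] for the constraints $c(x)\le0$, $q(Ax)\le0$ is
$$u^{k+1}=P_c\Big(u^k+\frac{\lambda_k}{\|A\|^2}A^*(P_qAu^k-Au^k)\Big). \tag{3}$$
For the constraints $x\in C_1\cap\dots\cap C_p$, $q(Ax)\le 0$, one can use
$$u^{k+1}=P_{C_1}\cdots P_{C_p}\Big(u^k+\frac{\lambda_k}{\|A\|^2}A^*(P_qAu^k-Au^k)\Big). \tag{4}$$
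Unless stated otherwise, $\lambda_k\in[\varepsilon,2-\varepsilon]$ here too. If every factor is counted as a separate step, then (3) and (4) generate subsequences of sequences of the form (2) with cyclic control [5, Sect. 6]. For $p=1$, $A=\mathrm{Id}$ and $q=f-\min_{C_1}f$, iteration (4) is Polyak's method [6].

## 4 Properties of Subgradient Projections of Continuous Convex Functions

Part (i) of the first lemma is the observation behind Shor's analysis [11,12].

**Lemma 4.1** *Let $S$ be the Landweber transform of $P_q$, let $f:=q\circ A$, and let $f(z)\le0$.*

(i) *For every $\alpha>0$ there is $r>0$ such that $\langle x-Sx,x-z\rangle\ge r\|x-Sx\|$ whenever $f(x)\ge\alpha$.*

(ii) *If $x^k\to x$ in norm and $\|Sx^k-x^k\|\to0$, then $x\in\operatorname{Fix}S$.*

*Proof* (i) Choose $r$ with $f\le\alpha$ on $B(z,r)$. If $f(x)\ge\alpha$, then $x-Sx$ is a positive multiple of $A^*g(Ax)\in\partial f(x)$. Hence $\langle x-Sx,v-x\rangle\le0$ for all $v\in B(z,r)$. Take the supremum over $v$.

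(ii) Suppose that $f(x)>0$. For large $k$ the subgradient inequality gives
$$\langle x^k-Sx^k,x^k-z\rangle\ge\frac{f(x^k)^2}{\|A\|^2\|g(Ax^k)\|^2}.$$
The left side tends to $0$. The right side does not, because $\partial q$ is bounded near $Ax$. □

In the rest of this section, $Q_s:=\{q\le s\}$.

**Lemma 4.2** *If $s>0$ and $q(x)\ge2s$, then $\|P_qx-x\|\le2\,d(x,Q_s)$.*

*Proof* For $v\in Q_s$ we have $q(x)/2\le q(x)-q(v)\le\|g(x)\|\,\|x-v\|$. □

We now show that a function which is unbounded on a ball has whole curves of almost fixed points of $P_q$. A prime denotes the right derivative.

**Definition 4.1** Let $b>0$. A Lipschitz map $\psi:[0,\infty[\,\to\mathcal H$ with a right-continuous right derivative is a *$b$-curve* iff

(a) $\|\psi\|\le b$, $\|\psi'\|\le b$, and $\psi'$ has variation at most $b$ on each interval $[n,n+1]$, $n=0,1,\dots$;

(b) there is an orthonormal sequence $\{e_n\}$ with $\psi([n,n+1])\subseteq\operatorname{span}\{e_n,e_{n+1}\}$ for all $n$.

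For such a curve, $\psi(t)\rightharpoonup0$ as $t\to\infty$, and $\langle\psi'(t),\psi(u)\rangle=0$ for $u\ge t+2$.

**Theorem 4.1** *Let $q$ be continuous and convex with $\{q\le0\}\neq\emptyset$, and unbounded on some bounded subset. Let $y,z\in\mathcal H$. Then there is $b>0$ with the following property. For any numbers $\eta_n>0$ there is a $b$-curve $\psi$, with values orthogonal to $z-y$, such that*
$$\|P_q(y+\psi(t))-(y+\psi(t))\|\le\eta_n\quad\text{for all }t\in[n,n+1],\ n\ge0,$$
*whatever the selection of subgradients.*

*Proof* By translation we may take $y=0$. A continuous convex function is bounded below on bounded subsets. Hence there are $0<r<R$ and an integer $s_0\ge1$ such that $q\le s_0$ on $B(0,r)$ and $q$ is unbounded above on $B(0,R)$.

For integers $s\ge s_0$, let $p_s(x):=\inf\{\tau>0:x\in\tau Q_s\}$. The function $p_s$ is sublinear, nonnegative and $(1/r)$-Lipschitz, and it is nonincreasing in $s$. If $p_s(x)\ge1$, then $q(x)\ge s$ and $x/p_s(x)\in Q_s$.

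*Step 1: an orthonormal sequence.* For $i\ge s_0$, some point of $B(0,R)$ lies outside $Q_i$. Separation gives a unit vector $g_i$ with $\langle g_i,\cdot\rangle\le R$ on $Q_i$. Thus
$$p_s(x)\ge\langle g_i,x\rangle/R\quad\text{for }s_0\le s\le i. \tag{5}$$
For any $x$ and $\tau>0$, both points $\pm\tau x$ lie in $Q_i$ for large $i$. Hence $\limsup_i|\langle g_i,x\rangle|\le R/\tau$, and so $g_i\rightharpoonup0$. Passing to a subsequence preserves (5). By the Gram–Schmidt procedure we may therefore assume that $\|g_i-u_i\|\le1/4$, where the $u_i$ are orthonormal and orthogonal to $z$.

*Step 2: a limit profile.* For $s_0\le s\le i<j$ and $\theta\in[0,1]$, define
$$\varphi_{s,i,j}(\theta):=p_s\big((1-\theta)u_i+\theta u_j\big).$$
The argument of $p_s$ has inner product at least $1/4$ with $g_i$ or with $g_j$. By (5), $\varphi_{s,i,j}$ belongs to the set $\Phi$ of convex $(2/r)$-Lipschitz functions from $[0,1]$ to $[1/(4R),1/r]$. This set is compact in the uniform norm.

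For given $s$ and $l$, partition $\Phi$ into finitely many sets of diameter less than $1/l$. Color a pair $i<j$ by the set containing $\varphi_{s,i,j}$. Ramsey's theorem and a diagonal argument over $(s,l)$ give an infinite set $I$ such that, for each $s$, the functions $\varphi_{s,i,j}$ converge uniformly to some $\varphi_s\in\Phi$ as $i\to\infty$ with $i<j$ in $I$.

Since $\varphi_{s,i,j}(1)=\varphi_{s,j,j'}(0)$ for $i<j<j'$, we have $\varphi_s(0)=\varphi_s(1)$. The functions $\varphi_s$ are nonincreasing in $s$. Hence they converge uniformly to some $\varphi\in\Phi$, with $\varphi\le\varphi_s$ and $\varphi(0)=\varphi(1)$.

*Step 3: the curve.* Choose a nonincreasing sequence $\kappa_n\in\,]0,1]$ with $48R\kappa_n\le\eta_n$, and let $\kappa(t)$ be its piecewise affine interpolation. Choose $s_n$ with $\varphi_{s_n}<(1+\kappa_n)\varphi$ on $[0,1]$. Next choose $i_0<i_1<\cdots$ in $I$, with $i_n\ge2s_n$, such that
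$$\frac{\varphi}{1+\kappa_{n+1}}\le\varphi_{2s_n,i_n,j}\le\varphi_{s_n,i_n,j}\le(1+\kappa_n)\varphi\quad\text{for all }j\in I,\ j>i_n. \tag{6}$$
Put $e_n:=u_{i_n}$ and
$$\psi(n+\theta):=\frac{1+\kappa(n+\theta)}{\varphi(\theta)}\big((1-\theta)e_n+\theta e_{n+1}\big),\qquad\theta\in[0,1].$$
The pieces fit together because $\varphi(0)=\varphi(1)$, and $\|\psi\|\le8R$. Since $\varphi'$ is monotone, $|\varphi'|\le2/r$ and $\varphi\ge1/(4R)$, the map $\psi$ is a $b$-curve with $b$ depending only on $r$ and $R$.

For $t\in[n,n+1]$, (6) gives
$$1\le p_{2s_n}(\psi(t))\le p_{s_n}(\psi(t))\le(1+\kappa_n)^2\le1+3\kappa_n.$$
Therefore $q(\psi(t))\ge2s_n$ and $d(\psi(t),Q_{s_n})\le3\kappa_n\|\psi(t)\|\le24R\kappa_n$. Lemma 4.2 completes the proof. □

## 5 Convergence Results

**Theorem 5.1** *Let $F\ne\emptyset$ and let $S_1$ be of subgradient type. Suppose that either*

(a) *$S_2,\dots,S_m$ satisfy the DC principle, or*

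(b) *$m=2$ and $S_2$ is also of subgradient type.*

*Then every sequence generated by (2) converges weakly to some point $x^*$. If $x^*\notin F$, then the convergence is not in norm, there is exactly one index $i$ with $x^*\notin\operatorname{Fix}S_i$, and for this index*
$$\sum_k\omega_i^k\|S_ix^k-x^k\|<\infty. \tag{7}$$

*Proof* Write $d_i^k:=x^k-S_ix^k$ and let $z\in F$. By (1) and the convexity of $\|\cdot\|^2$,
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda_k(2-\lambda_k)\sum_i\omega_i^k\langle d_i^k,x^k-z\rangle. \tag{8}$$
Thus $\|x^k-z\|$ is nonincreasing and, for each $i$,
$$\sum_k\omega_i^k\|d_i^k\|^2\le\sum_k\omega_i^k\langle d_i^k,x^k-z\rangle<\infty. \tag{9}$$
In particular, $x^{k+1}-x^k\to0$, and $d_i^k\to0$ along the steps with $\omega_i^k>0$. These steps occur with bounded gaps. Consequently, if $S_i$ satisfies the DC principle, then it fixes every weak cluster point of $x^k$. Together with Lemma 4.1(ii), this also shows that a norm limit of $x^k$ must lie in $F$.

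Put $F_1:=\operatorname{Fix}S_1$ and $F_2:=\bigcap_{i\ge2}\operatorname{Fix}S_i$, with $F_2:=\mathcal H_1$ if $m=1$. Let $f$ be the function associated with $S_1$ in Lemma 4.1. By that lemma and (9), for each $n$ the numbers $\omega_1^k\|d_1^k\|$ are summable over $\{k:f(x^k)\ge1/n\}$. Choose $k_1<k_2<\cdots$ so that the part of this sum with $k\ge k_n$ is at most $2^{-n}$, and define
$$N_1:=\bigcup_n\{k:k_n\le k<k_{n+1},\ f(x^k)<1/n\}.$$
Then $\sum_{k\notin N_1}\omega_1^k\|d_1^k\|<\infty$. Since $f$ is weakly lower semicontinuous, all weak cluster points of $\{x^k\}_{k\in N_1}$ lie in $F_1$.

In case (b), define $N_2$ in the same way from $S_2$. In case (a), let $N_2$ consist of all $k$. In both cases the weak cluster points of $\{x^k\}_{k\in N_2}$ lie in $F_2$.

Let $\sigma_k$ be the sum of $2\omega_i^k\|d_i^k\|$ over those $i\in\{1,2\}$ for which $k\notin N_i$. Then $\sum_k\sigma_k<\infty$. Inequality (8), applied with $S_1$ replaced by the identity, shows that
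$$\|x^{k+1}-w\|\le\|x^k-w\|+\sigma_k\quad\text{for }k\notin N_1,\ w\in F_2. \tag{10}$$
The same holds with the indices $1$ and $2$ interchanged. Moreover,
$$\|x^{k+1}-x^k\|\le\sigma_k\quad\text{for }k\notin N_1\cup N_2. \tag{11}$$

If $N_1\cup N_2$ is finite, then $x^k$ converges in norm by (11), and its limit lies in $F$. Suppose from now on that $N_1\cup N_2$ is infinite. By (11), every weak cluster point of $x^k$ is then a weak cluster point along $N_1$ or along $N_2$.

*Case 1: one of the two sets, say $N_1$, is finite.* All weak cluster points lie in $F_2$. By (10) and Lemma 2.1(i), $x^k\rightharpoonup x^*\in F_2$. Also, (7) holds for $i=1$, as required.

*Case 2: both sets are infinite.* Let $w$ be a weak cluster point. By symmetry we may assume that $x^{a_n}\rightharpoonup w$ with $a_n\in N_2$, so that $w\in F_2$. Let $l_n$ be the first element of $N_1$ with $l_n\ge a_n$, and let $j_n$ be the last element of $N_2$ in $[a_n,l_n]$. By (11),
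$$\|x^{l_n}-x^{j_n}\|\le\|x^{j_n+1}-x^{j_n}\|+\sum_{k>j_n}\sigma_k\to0.$$
Hence, along a subsequence, $x^{l_n}\rightharpoonup v\in F_1\cap F_2=F$. By (10),
$$\|x^{l_n}-w\|\le\|x^{a_n}-w\|+\sum_{k\ge a_n}\sigma_k.$$
Let $\rho:=\lim_k\|x^k-v\|$. The square of the left side tends to $\rho^2+\|v-w\|^2$, and the square of the right side tends to $\rho^2-\|v-w\|^2$. Therefore $w=v\in F$. By (8) and Lemma 2.1(i), $x^k$ converges weakly to a point of $F$. □

**Corollary 5.1** *Let the problem be consistent, and let $c$ and $q$ be arbitrary continuous convex functions.*

(i) *In case (a) of Theorem 5.1, we have $x^*\in F$ if $E:=\bigcap_{i\ge2}\operatorname{Fix}S_i$ has an interior point or if $\liminf_kd(x^k,E)=0$.*

(ii) *For $p=1$, every sequence generated by (4) converges weakly to a solution.*

(iii) *Every sequence generated by (3) converges weakly to a point satisfying at least one of the two constraints. The limit is a solution if each of the sets $\{c\le0\}$ and $\{q\circ A\le0\}$ has an interior point.*

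*Proof* Suppose that $x^*\notin\operatorname{Fix}S_i$. By (7) and the argument for (10), Lemma 2.1 applies to the set $\bigcap_{j\ne i}\operatorname{Fix}S_j$. Since $x^k$ does not converge in norm, neither condition of Lemma 2.1(ii) can hold for this set. Together with Theorem 5.1, this proves (i) and (iii).

For (ii), take $S_2=P_{C_1}$. Then (9) gives $\liminf_kd(x^k,C_1)=0$, so (i) applies. □

## 6 Examples

We now show that the exceptional case of Theorem 5.1 occurs for every $q$ which is unbounded on a bounded subset. On the curve of Theorem 4.1, the operator $P_q$ barely moves its argument. We construct the other operators so that they cancel this small movement exactly and advance the iterates along the curve.

Let $z\in\mathcal H_2$, and let $\psi$ be a $\frac1{100}$-curve in $\mathcal H_2$ with values orthogonal to $z$. Put $X:=\mathcal H_2\times L^2(\mathbb R)$ and $\hat z:=(z,0)$. Let $\gamma(t)\in L^2(\mathbb R)$ be the function $\tau\mapsto(2/\pi)^{1/4}e^{-(\tau-t)^2}$. Then $\gamma(t)\rightharpoonup0$ as $t\to\infty$, and
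$$\langle\gamma(t),\gamma(u)\rangle=e^{-(u-t)^2/2}.$$
For $t\ge100$ define
$$\Gamma(t):=\big(\psi(t),a(t)\gamma(t)\big),\qquad a(t):=\big(1+2/t-\|\psi(t)\|^2\big)^{1/2}.$$
We have $|a-1|\le0.01$ and $|a'|\le0.001$. Since $\|\gamma\|=\|\gamma'\|=1$, it follows that $\|\Gamma'-(0,\gamma')\|\le0.03$. Clearly $\Gamma(t)\rightharpoonup0$, $\Gamma(t)\perp\hat z$, $\|\Gamma\|\le2$ and $\|\Gamma'\|\le2$. Moreover,
$$\langle\Gamma'(t),\Gamma(t)\rangle=-t^{-2}, \tag{12}$$
$$\langle\Gamma'(t),\Gamma'(u)\rangle\ge\tfrac12\quad\text{if }|u-t|\le\tfrac12, \tag{13}$$
$$\langle\Gamma'(t),\Gamma(u)\rangle\ge0\quad\text{if }u\ge t+\tfrac14. \tag{14}$$
Indeed, (12) follows from $\|\Gamma(t)\|^2=1+2/t$. Inequality (13) follows from
$$\langle\gamma'(t),\gamma'(u)\rangle=(1-(u-t)^2)e^{-(u-t)^2/2}>0.66.$$
The left side of (14) equals
$$\langle\psi'(t),\psi(u)\rangle+a(u)\big(a'(t)+a(t)(u-t)\big)e^{-(u-t)^2/2}.$$
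Its first term is at least $-10^{-4}$ and vanishes for $u\ge t+2$. Its second term is positive, and exceeds $0.03$ for $u\le t+2$.

By Definition 4.1(a), the variation of $\Gamma'$ on each $[n,n+1]$ is at most an absolute constant $K$. Put $\eta(t):=e^{-t^5}$. Fix an integer $t_0\ge100$ such that, for all $t\ge t_0$,
$$\frac1{(t+1)^2}-\frac{8+\|z\|}{t^3}\ge\frac1{2t^2}\qquad\text{and}\qquad e^{-2(t+2)^4-18K(t+2)}\ge8t^3\eta(t). \tag{15}$$
From now on, $\Gamma$ is restricted to $[t_0,\infty[$.

**Lemma 6.1** *Let $t\ge t_0$, $0<h\le t^{-3}$ and $\xi\in X$ with $\|\xi\|\le ht^{-3}$. Put $\Delta:=\Gamma(t+h)-\Gamma(t)-\xi$. Then*

(i) *$h/2\le\|\Delta\|\le3h$;*

(ii) *$\langle\Delta,\Gamma'(u)\rangle\ge h/3$ for all $u\ge t_0$ in $[t-\frac14,t+\frac12]$;*

(iii) *$\langle\Delta,v-\Gamma(t+h)\rangle\ge h/(2t^2)$ for $v=\hat z$ and for $v=\Gamma(u)$ with $u\ge t+\frac12$.*

*Proof* We have $\Delta+\xi=\int_t^{t+h}\Gamma'(\tau)\,d\tau$. By (13), this vector has norm between $h/\sqrt2$ and $2h$. Its inner product with $\Gamma'(u)$ is at least $h/2$ for $u$ as in (ii). This gives (i) and (ii).

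For $v$ as in (iii) and $\tau\in[t,t+h]$, we have $\langle\Gamma'(\tau),v\rangle\ge0$, by orthogonality or by (14). Hence (12) yields
$$\langle\Gamma'(\tau),v-\Gamma(t+h)\rangle\ge(t+1)^{-2}-4h.$$
Integrate over $\tau$, use $|\langle\xi,v-\Gamma(t+h)\rangle|\le(4+\|z\|)ht^{-3}$, and apply (15). □

**Proposition 6.1** *There is a bounded closed convex set $D\subseteq X\times\mathbb R$, containing $(\hat z,0)$, with the following property. If $t\ge t_0$ and $\xi\in X$ satisfies $\|\xi\|\le\eta(t)$, then the $X$-component of $P_D(\Gamma(t)+\xi,0)$ equals $\Gamma(\bar t)$ for some $\bar t\ge t+\eta(t)$.*

*Proof* Let $W(u)\le Ku$ be the variation of $\Gamma'$ on $[t_0,u]$. Define
$$\mu(u):=e^{-u^4-9W(u)},\qquad\delta(u):=\int_u^\infty\mu(\tau)\,d\tau.$$
The term $9W$ will compensate for the corners of $\Gamma$. The function $\mu$ is decreasing and right-continuous. The monotonicity of $W$ gives $\delta(u)\le\mu(u)/(4u^3)$. By (15),
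$$\delta(u)\mu(u)\ge\mu(t+2)^2\ge8t^3\eta(t)\quad\text{for }u\in[t,t+1]. \tag{16}$$
Let $D$ be the closed convex hull of $(\hat z,0)$ and the points $(\Gamma(u),\delta(u))$, $u\ge t_0$.

Put $x:=\Gamma(t)+\xi$, and let $\bar t=t+h$ minimize
$$E(u):=\tfrac12\|\Gamma(u)-x\|^2+\tfrac12\delta(u)^2$$
over $[t,t+t^{-3}]$. Set $\Delta:=\Gamma(\bar t)-x$ and $w(u):=\langle\Delta,\Gamma'(u)\rangle$.

If $h=t^{-3}$, then Lemma 6.1(ii) shows that the left derivative of $E$ at $\bar t$ is at least $t^{-3}/3-e^{-t^4}>0$. This contradicts minimality. Hence $h<t^{-3}$ and $E'(\bar t)\ge0$. With (16) we obtain
$$8t^3\eta(t)\le\delta(\bar t)\mu(\bar t)\le w(\bar t)\le4h+2\eta(t).$$
Therefore $h\ge t^3\eta(t)$. In particular, $\bar t$ is an interior minimizer, Lemma 6.1 applies to $\Delta$, and $\delta(\bar t)\mu(\bar t)\le6h$. It follows that
$$\delta(\bar t)^2\le\frac{6h}{4t^3}\le\frac h{2t^2}. \tag{17}$$

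We claim that $P_D(x,0)=(\Gamma(\bar t),\delta(\bar t))$. By the variational characterization of $P_D$, it suffices to show that $\langle\Delta,\hat z-\Gamma(\bar t)\rangle\ge\delta(\bar t)^2$ and that
$$G(u):=\langle\Delta,\Gamma(u)-\Gamma(\bar t)\rangle+\delta(\bar t)\big(\delta(u)-\delta(\bar t)\big)\ge0\quad\text{for all }u\ge t_0.$$
Lemma 6.1(iii) and (17) give the first inequality, and also the second one for $u\ge t+\frac12$.

For the remaining $u$, note that $G(\bar t)=0$ and $G'=w-\delta(\bar t)\mu$. At $\bar t$, the one-sided derivatives of $G$ and $E$ agree. Hence $G'(\bar t-)\le0\le G'(\bar t)$.

Let $J:=[t-\frac14,t+\frac12]\cap[t_0,\infty[$. On $J$ we have $w\ge h/3$. Thus, for $u_1<u_2$ in $J$,
$$\ln\frac{w(u_1)}{w(u_2)}\le\frac{|w(u_1)-w(u_2)|}{w(u_2)}\le9\big(W(u_2)-W(u_1)\big).$$
So $w/\mu$ is increasing on $J$. Consequently, within $J$ we have $G'\le0$ to the left of $\bar t$ and $G'\ge0$ to the right.

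In particular, $G'(t)\le 0$ gives $\delta(\bar t)\mu(t)\ge h/3$. If $t_0\le u<t-\frac14$, then $\mu(u)\ge18\mu(t)$, and therefore $\delta(\bar t)\mu(u)\ge6h\ge w(u)$. Thus $G'\le0$ there as well. It follows that $G\ge0$ on $[t_0,t+\frac12]$. □

**Proposition 6.2** *Let $t_{k+1}:=t_k+t_k^{-3}$, and let $\xi^k\in X$ satisfy $\|\xi^k\|\le\eta(t_k)$, $k\ge0$. There is a Lipschitz convex function $c:X\to\mathbb R$ with $c(\hat z)\le0$ such that*
$$P_c\big(\Gamma(t_k)+\xi^k\big)=\Gamma(t_{k+1})\quad\text{for all }k\ge0,$$
*whatever the selection of subgradients of $c$.*

*Proof* Put $h_k:=t_k^{-3}\le10^{-6}$, $v^k:=\Gamma(t_k)+\xi^k$ and $\Delta_k:=\Gamma(t_{k+1})-v^k$. Since $\|\xi^k\|\le h_k^2$, Lemma 6.1 applies to $\Delta_k$. Define
$$\ell_k(x):=\langle\Delta_k,\Gamma(t_{k+1})-x\rangle,\qquad c:=\sup_{k\ge0}200^{-k}\ell_k.$$
The function $c$ is finite, convex and $1$-Lipschitz. By Lemma 6.1(iii), $c(\hat z)\le0$.

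Fix $j$. We have $\ell_j(v^j)=\|\Delta_j\|^2\ge h_j^2/4$, and we claim that
$$200^{j-k}\ell_k(v^j)\le h_j^2/8\quad\text{for }k\ne j. \tag{18}$$

* If $k>j$, then $\|\Gamma(t_{k+1})-v^j\|\le3(k+1-j)h_j$. Hence $\ell_k(v^j)\le9(k+1-j)h_j^2$, which gives (18).
* If $k=j-1$, then $\ell_k(v^j)=-\langle\Delta_k,\xi^j\rangle\le3h_kh_j^2$, which again gives (18).
* If $k\le j-2$, then $\langle\Delta_k,\Gamma(t_j)-\Gamma(t_{k+1})\rangle\ge h_kh_j/3$. This follows by integrating Lemma 6.1(ii) if $t_j\le t_k+\frac12$, and from Lemma 6.1(iii) otherwise. Hence $\ell_k(v^j)\le-h_kh_j/3+3h_kh_j^2<0$.

All the functions $200^{-k}\ell_k$ are $1$-Lipschitz. By (18), $c$ therefore coincides with $200^{-j}\ell_j$ near $v^j$, and $c(v^j)>0$. Thus $P_cv^j=v^j+\Delta_j=\Gamma(t_{j+1})$. □

**Theorem 6.1** *Let $q:\mathcal H_2\to\mathbb R$ be continuous, convex, and unbounded on some bounded subset. Let $y,z\in\mathcal H_2$ satisfy $q(z)\le0<q(y)$. In each of the two statements below, there are a Hilbert space $\mathcal H_1$ and a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ with $AA^*=\mathrm{Id}$ for which the statement holds.*

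(i) *There are a closed hyperplane $C_1$ and a bounded closed convex set $C_2$, both containing $A^*z$, and a starting point $u^0$, such that method (4) with $p=2$ gives $u^k\rightharpoonup A^*y$. This holds for all $\lambda_k\in[0,2]$ and every selection of subgradients of $q$.*

(ii) *For any given $\lambda_k\in[0,2]$ and any given selection of subgradients of $q$, there are a Lipschitz convex function $c$ with $c(A^*z)\le0$ and a starting point $u^0$ such that method (3) gives $u^k\rightharpoonup A^*y$.*

*In both cases $A^*z$ is a solution and the limit $A^*y$ is not.*

*Proof* Take $\mathcal H_1:=X\times\mathbb R$ in (i) and $\mathcal H_1:=X$ in (ii). In both cases let $A$ assign to a point its $\mathcal H_2$-component.

Let $b$ be given by Theorem 4.1 and put $M:=100b$. The substitution $u=A^*y+M\tilde u$ preserves the form of (3) and (4). It replaces $q$ by $q(y+M\,\cdot)$, $y$ by $0$, and $z$ by $(z-y)/M$. We keep the old letters for the new objects. Theorem 4.1, applied before the substitution with $\eta_n:=M\eta(n+1)/2$, now provides a $\frac1{100}$-curve $\psi$, orthogonal to $z$, such that
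$$\|P_q\psi(t)-\psi(t)\|\le\eta(t)/2\quad\text{for all }t\ge0.$$
Construct $\Gamma$ from $\psi$ as above. At the point $\Gamma(t)$, the inner step of (3) or (4) adds the vector
$$\xi_k(t):=\lambda_k\big(P_q\psi(t)-\psi(t),0\big)\in X,\qquad\|\xi_k(t)\|\le\eta(t).$$

(i) Let $C_1:=X\times\{0\}$, $C_2:=D$ and $u^0:=(\Gamma(t_0),0)$. By Proposition 6.1 and induction, $u^k=(\Gamma(t_k),0)$ with $t_{k+1}\ge t_k+\eta(t_k)$. Since $\eta$ is positive and continuous, $t_k\to\infty$. Hence $u^k\rightharpoonup0$.

(ii) Apply Proposition 6.2 with $\xi^k:=\xi_k(t_k)$, and let $u^0:=\Gamma(t_0)$. Then $u^k=\Gamma(t_k)$ and $t_k\to\infty$, so $u^k\rightharpoonup0$. □

**Corollary 6.1** *Let $q:\mathcal H_2\to\mathbb R$ be continuous and convex with $\{q\le0\}\ne\emptyset$. Fix a subgradient projection $P_q$ and $\lambda\in\,]0,2[$. The following conditions are equivalent, where (iii)–(v) are required for all $\mathcal H_1$, all $A\ne0$, all consistent problems of the indicated form, and all starting points.*

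(i) *$q$ is bounded on bounded subsets.*

(ii) *$P_q$ satisfies the DC principle.*

(iii) *Method (2) converges weakly to a solution whenever $S_1$ is the Landweber transform of $P_q$ and $S_2,\dots,S_m$ satisfy the DC principle.*

(iv) *Method (3) with $\lambda_k=\lambda$ converges weakly to a solution whenever $c$ is convex and Lipschitz.*

(v) *Method (4) with $\lambda_k=\lambda$ and $p=2$ converges weakly to a solution.*

*Proof* The implication (i)$\Rightarrow$(ii) was recalled in Sect. 2, and (ii)$\Rightarrow$(iii) follows from Theorem 3.1. Conditions (iv) and (v) follow from (iii) as explained in Sect. 3. If (i) fails, then $q$ takes a positive value, and Theorem 6.1 shows that both (iv) and (v) fail. □

By Corollary 5.1(ii), the number $p=2$ in (v) cannot be lowered.

*Example 6.1* On $\ell^2$, the function $q(x):=\sum_{n\ge1}x_n^{2n}-1$ is convex and infinitely differentiable (cf. [7, Sect. 7]). It satisfies $q(0)<0$ and is unbounded on $B(0,2)$. By Theorem 6.1, smoothness of $q$ together with Slater's condition for $q$ cannot replace the boundedness assumption. The self-adaptive steps of [8] do not help either. Since $A^*$ is an isometry in Theorem 6.1, they reduce to prescribed parameters $\lambda_k\in\,]0,2[$.

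*Example 6.2* In Corollary 5.1(ii) it matters that the metric projection acts in the domain space. Consider the proof of Theorem 6.1(i) with $\lambda_k=1$. Define $c(x_1,x_2):=q(x_1)$ on $X$, and let $L:X\to X\times\mathbb R$ be given by $Lx:=(x,0)$. The points $v^k:=P_c\Gamma(t_k)=\Gamma(t_k)+\xi_k(t_k)$ satisfy
$$v^{k+1}=P_c\big(v^k+L^*(P_DLv^k-Lv^k)\big).$$
The problem $c(x)\le0$, $Lx\in D$ has the solution $\hat z$. Nevertheless, $v^k\rightharpoonup0$ and $c(0)>0$.

*Example 6.3* The equivalence of (ii) and (iii) in Corollary 6.1 does not extend to arbitrary cutters. Let $e_0,e_1,\dots$ be orthonormal and put $v_n:=e_0+e_n$, $n\ge1$. Define $Tv_n:=(1-1/n)v_n$, and $Tv:=0$ for all other $v$. Then $T$ is a cutter with $\operatorname{Fix}T=\{0\}$. It violates the DC principle, because $v_n\rightharpoonup e_0$ and $\|Tv_n-v_n\|\to0$.

Let $S_1$ in (2) be a Landweber transform of $T$, let the other operators satisfy the DC principle, and let $F\ne\emptyset$. Along the steps using $S_1$, (1) and (9) show that $TAx^k-Ax^k\to0$ and that the distance between consecutive values of $Ax^k$ tends to $0$. The points $0,v_1,v_2,\dots$ are at mutual distance $\sqrt2$. Hence these values either are eventually equal to one $v_n$ or tend to $0$. The first alternative is impossible because $Tv_n\ne v_n$. Thus $Ax^k\to0$, and $x^k$ converges weakly to a point of $F$ by Lemma 2.1(i).

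## 7 Conclusions

For subgradient projections in the image space, the hypothesis of Cegielski's theorem is exact. Every continuous convex function with a nonempty zero sublevel set that is unbounded on a bounded subset makes the general method fail on some consistent problem (Corollary 6.1). If that function is the only source of non-demi-closedness, the iterates still converge weakly, and the limit can be wrong only when they fail to converge in norm (Theorem 5.1). With one metric projection in the domain space, the limit is always a solution (Corollary 5.1).

Two questions are not settled here. Our examples enlarge the space, and we have not shown that $A=\mathrm{Id}$ suffices for every $q$. Also, Theorem 5.1 does not cover families of three or more operators in which at least two violate the DC principle.
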